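# Graphon Filters: The Price of Not Knowing the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphon signal processing seeks filters that are designed from a random graph model and then run on a graph the designer never sees. Existing results bound the error of particular filters. We determine how accurate the best filter can be. We allow linear filters in which each of $N$ nodes broadcasts $K$ scalars, with edge-varying weights and unlimited memory, and take as the target an $r\times r$ matrix in a fixed basis. We make three contributions. First, we prove that when $r$ is proportional to $N$ and the graphon is bounded away from one, almost every sign matrix target has an error floor that persists as $N\to\infty$. Second, we give a design algorithm that attains this floor. On Erdős–Rényi graphs of density $p$, in the step function basis, the optimal worst-case relative error for large $K$ is $\sqrt{(1-p)/p}\cdot r/(NK)$ up to absolute constants. Lastly, we show that the floor is due to ignorance of the graph. Neighbour lists reduce the error to $e^{-c\sqrt K}$, and the whole graph reduces it to zero at bounded order.

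## I. Introduction

Graph signal processing studies data on the nodes of a network, and the operations that nodes can perform by exchanging values with their neighbours. Its basic operation is the graph filter. For a known graph, the implementation of a prescribed linear operator has been studied with polynomial and node-varying filters [2], edge-varying filters [3], and other finite-time local iterations [4].

Morency and Leus [1] asked how a filter should be designed when only a model of the graph, a *graphon* [5], is available. They specify the target in a standard basis and fit a polynomial filter to it using the graphon alone. In their experiments some targets are out of reach on some graphons, and they suggest node-varying or edge-varying filters as a remedy. This leaves a basic question open. If all linear filters are allowed, is the graphon as good as the graph, and if not, how much is lost?

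We answer this question for dense graphs through three contributions. The first is a lower bound for linear filters whose coefficients do not depend on the sampled graph (Theorem 1). The second is a matching design (Theorem 2). On the Erdős–Rényi graphon of density $p$, with targets expressed in $r$ step functions, they give

$$
\text{optimal worst-case relative error at order }K\ \asymp\ \sqrt{\frac{1-p}{p}}\cdot\frac{r}{NK}. \tag{1}
$$

Here $r/N$ is fixed, $K$ is large and fixed, $N\to\infty$, and the implied constants are absolute. The third contribution is a comparison with designs that see the graph. For a general $N\times N$ operator, accuracy $\varepsilon$ costs $\Theta(1/\varepsilon)$ rounds with the graphon alone, $O(\log^2(1/\varepsilon))$ rounds if each node knows its neighbours, and $O(1)$ rounds if the graph is known.

The lower bound is the main difficulty. A filter has about $K^2N^2/2$ coefficients and the target has only $r^2$ entries, so counting parameters does not suffice. Nor must noise accumulate. A filter meets the same graph in every round and can cancel its own errors, well enough to implement any permutation with exponentially small error. We show that such cancellations can protect only $o(N^2)$ bits of a target.

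Our question differs from those in earlier work. Convergence and transferability results [1], [6], [7] and universality results [8] concern a fixed limiting object. Filters have been designed from spectral statistics [9], and their errors under random link failures have been bounded or optimized numerically [10]–[12]. The closest of these works is [11], which bounds from above the error of successive edge-varying shifts. Lower bounds for linear transforms on unreliable hardware [13] concern binary circuits with noisy gates. We know of no earlier lower bound over all graph-agnostic linear filters.

Several of our tools adapt known ideas. Conditioning on influential variables follows the regularity lemma of [14]. We use the Onsager correction from approximate message passing [15], see also [16], and the discrete Skorokhod isometry [17]. Our final count is in the spirit of matrix rigidity [18] and of covering arguments in free entropy [19].

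The paper is organized as follows. Section II defines the model. Section III shows what acknowledgments and knowledge of the graph can achieve. Section IV proves the lower bound, and Section V derives the design algorithm. Section VI treats examples, and Section VII concludes.

Throughout, $\circ$ is the entrywise product, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For a random matrix, $\|f\|_2=(\mathbb E\|f\|_F^2)^{1/2}$. For real $q>0$, $\|M\|_{(q)}$ is the distance in operator norm from $M$ to the matrices of rank at most $q$. It satisfies

$$
\begin{gathered}
\|M+M'\|_{(q+q')}\le\|M\|_{(q)}+\|M'\|_{(q')},\qquad
\|MM'\|_{(q+q')}\le\|M\|_{(q)}\|M'\|_{(q')},\\
\|M\|_{(q)}\le\|M\|_F/\sqrt q .
\end{gathered}\tag{2}
$$

## II. Random Graph Models, Filters, and Targets

### A. Kernel-Based Models

A graphon is a symmetric measurable function $\mathcal W:[0,1]^2\to[0,1]$. Node $i$ has a position $\mu_i$, and distinct nodes are joined independently with probability $p_{ij}=\mathcal W(\mu_i,\mu_j)$. We condition on the positions and let the designer know them. Our results hold for every choice of positions.

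Let $A$ be the adjacency matrix. Since a node hears itself, we put $A_{ii}=p_{ii}=1$. When $p_{ij}>0$ we write $\hat A_{ij}=A_{ij}/p_{ij}$. The numbers $\alpha,\beta\in(0,1)$ will denote lower and upper bounds on $\mathcal W$.

### B. Filters with Memory

**Definition 1.** A *filter of order $K$* is given by real $N\times N$ matrices $\Phi_{kl}$, $0\le l<k\le K$. It acts on a signal $x$ by

$$
x^0=x,\qquad x^k=\sum_{l<k}(A\circ\Phi_{kl})\,x^l,\qquad H(A)x=x^K. \tag{3}
$$

It is *graph-agnostic* if the $\Phi_{kl}$ do not depend on $A$ and their entries have magnitude at most $\exp(N^{1/3})$.

Each node broadcasts one scalar per round and may reuse everything it has heard. Polynomial, node-varying and edge-varying filters of order $K$ in the scaled adjacency matrix are special cases. Filter banks are included by counting each transmitted scalar as a round. The magnitude bound only excludes coefficients with on the order of $N^{1/3}$ digits or more before the decimal point. We make no stability assumption.

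We say that node $i$ *holds* a value if that value is a fixed linear combination of the quantities $A_{ij}x^l_j$ heard so far. A node can broadcast or output any value it holds.

### C. Targets

As in [1], the target is specified in a basis unrelated to the graph. Let $N=nr$ with $n$ an integer, and let $U$ be an $N\times r$ matrix with orthonormal columns. A target of *bandwidth* $r$ is $D=UFU^T$ with $F\ne0$. Its optimal error is

$$
\operatorname{err}_K(D)=\inf\frac{\|H(A)-D\|_2}{\|D\|_F},
$$

where the infimum is over graph-agnostic filters of order $K$. This is the relative root mean square error for white input.

In the *step basis*, the nodes are split into $r$ cells of $n$ consecutive nodes, and the columns of $U$ are the normalized indicators of the cells. For $n=1$, every nonzero $N\times N$ matrix is a target.

## III. Acknowledgments and Knowledge of the Graph

In this section $\mathcal W\ge\alpha$. We first observe that retransmission with acknowledgments is a graph-agnostic linear filter. A *transfer* consists of a source node, a value it holds, and a destination node.

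**Proposition 1.** *Suppose each node is the source of at most $d$ transfers and the destination of at most $d$. For $\tau<N$, all transfers can be carried out in $4d\tau$ rounds so that each destination holds $\chi$ times the value sent. The factor $\chi\in\{0,1\}$ of each transfer is determined by the graph, and $\mathbb P(\chi=0)\le(1-\alpha^2)^\tau$.*

*Proof.* Consider a transfer from $j$ to $i\ne j$. The source keeps a residual $z$, initially the value to be sent. Attempt $\ell=1,\dots,\tau$ uses the relay $a=j+\ell \bmod N$. Sending $z$ along $j\to a\to i$ delivers $\pi_\ell z$, where $\pi_\ell=A_{ia}A_{aj}$. Sending this back delivers $\pi_\ell^2z=\pi_\ell z$, which the source subtracts from its residual.

The destination adds up what it receives, so $\chi=1-\prod_\ell(1-\pi_\ell)$. The paths are edge-disjoint, which gives the probability bound. In each attempt a node relays at most $d$ transfers, so each of the four hops takes $d$ rounds. ∎

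Thus permutations can be implemented with error $e^{-cK}$. Some knowledge of the graph gives fast convergence for all targets.

**Proposition 2.** *Let $D\neq0$ be an $N\times N$ matrix with entries in $[-1,1]$.*

*(i) If row $i$ of each $\Phi_{kl}$ may depend on row $i$ of $A$, then for $\tau<N$, order $4\tau^2+\tau+1$ suffices for squared relative error $(\tau+1)(1-\alpha^2)^\tau$.*

*(ii) If the coefficients may depend on all of $A$, then with probability tending to one, $D$ is implemented exactly at order $\lceil3/\alpha^2\rceil+1$, with coefficients of size polynomial in $N$.*

*Proof.* (i) Transfer each $x_j$ to the nodes $j+1,\dots,j+\tau$ modulo $N$, and let every node broadcast its $\tau$ copies. Node $i$ gives weight $D_{ij}$ to the first copy of $x_j$ whose sender it can hear. Then $H_{ij}\in\{0,D_{ij}\}$, and $H_{ij}=D_{ij}$ except with probability at most $\tau(1-\alpha^2)^\tau+(1-\alpha)^\tau$.

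(ii) We use random linear network coding [20]. By Hoeffding's inequality, with probability tending to one, every $i,j$ have at least $\alpha^2N/2$ nodes $a$ with $A_{ia}A_{aj}=1$. Split the nodes into $\lceil3/\alpha^2\rceil$ sets $\mathcal B$ of size at most $\alpha^2N/2$. For each set, node $a$ broadcasts $\sum_{j\in\mathcal B}A_{aj}g_{aj}x_j$, with independent standard Gaussian $g_{aj}$.

Node $i$ observes the matrix $(A_{ia}A_{aj}g_{aj})_{a,\,j\in\mathcal B}$ applied to $(x_j)_{j\in\mathcal B}$. Column $j$ has at least $|\mathcal B|$ Gaussian entries, so some unit vector supported on them is orthogonal to the other columns. Its distance from their span is therefore below $N^{-3}$ with probability at most $N^{-3}$. By a union bound, some choice of weights with $|g_{aj}|\le N$ lets every node recover every $x_j$ with coefficients at most $N^3$. Each node then outputs its entry of $Dx$. ∎

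## IV. Filter Fluctuations and the Error Floor

In this section $K$, $n$ and $\beta$ are fixed, $\mathcal W\le\beta$, and $N\to\infty$. Put

$$
J=K+1,\quad \sigma^2=\beta(1-\beta),\quad s=\frac{\beta}{1-\beta},\quad \theta=\frac1{\log N},\quad \varepsilon=\frac{10^{-6}}{1+nK\sqrt s}.
$$

Call $F\in\{\pm1\}^{r\times r}$ *reachable* if some graph-agnostic filter of order $K$ satisfies $\|H(A)-UFU^T\|_2\le\varepsilon r$. We show that few sign matrices are reachable, following the diagram

$$
\text{filter}\longrightarrow\text{state equation}\xrightarrow{\ 1\ }\text{weak edges}\xrightarrow{\ 2\ }\text{white noise}\xrightarrow{\ 3\ }\text{short label}.
$$

The first numbered arrow reveals the few edges on which the filter relies heavily. The second shows that the remaining edges inject noise that cannot be cancelled outside a small subspace. The third gives the filter a label of $o(N^2)$ bits, and shows that accurate filters with equal labels have nearby targets.

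Constants $C$ depend only on $K,n,\beta$ and on any parameter shown as a subscript. All estimates are uniform over filters, bases and targets. A matrix is *moderate* if its norm is at most $\exp(CN^{1/3})$.

### A. From Filters to State Equations

We may assume that $p_{ij}=\beta$ for all $i\ne j$. Indeed, write $A_{ij}=A'_{ij}A''_{ij}$ with independent Bernoulli factors of means $\beta$ and $p_{ij}/\beta$. Some value of $A''$ has conditional mean square error at most the average, and this value can be absorbed into the coefficients.

Stack $x^0,\dots,x^K$ into a vector indexed by a node $i$ and a time $k$. Subscripts select the blocks belonging to nodes. Superscripts $k$ and $\le k$ select rows by time. A matrix is *causal* if its entries vanish whenever the column time exceeds the row time. It is *strictly causal* if they also vanish at equal times.

Let $T_{ij}$ be the strictly lower triangular $J\times J$ matrix with $[T_{ij}]_{kl}=[\Phi_{kl}]_{ij}$, and let $T(A)$ have blocks $A_{ij}T_{ij}$. Let $B_{\rm in}$ place $U$ at time $0$, and let $B_{\rm out}$ apply $U^T$ at time $K$. Then

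$$
U^TH(A)U=B_{\rm out}(I-T(A))^{-1}B_{\rm in},\qquad (I-T(A))^{-1}=\sum_{k=0}^KT(A)^k .
$$

We add a small dither to make covariances invertible. Choose $\kappa=\exp(-CN^{1/3})$ so that $\kappa\|(I-T(A))^{-1}\|_F\le1$ for all $A$. With an independent uniform sign $\zeta$, define the $NJ\times(r+NJ)$ matrix

$$
R=(I-T(A))^{-1}[B_{\rm in},\ \kappa\zeta I].
$$

If the filter reaches $F$, then $\|B_{\rm out}R-[F,0]\|_2^2\le\varepsilon^2r^2+1$.

### B. Right Arrow 1

We reveal edge variables one at a time, and call the other pairs of distinct nodes *hidden*. With expectations conditional on what has been revealed, put

$$
\Gamma_j=\mathbb E R_jR_j^T,\qquad
\Delta_i=\kappa^2I+\sigma^2\sum_{j:\ ij\text{ hidden}}T_{ij}\Gamma_jT_{ij}^T .
$$

These matrices and their inverses are moderate, since $RR^T\succeq\kappa^2\|I-T(A)\|^{-2}I$.

**Proposition 3.** *If the filter reaches $F$, one can fix at most $CN^{4/3}/\theta^2$ edge variables so that*

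$$
\|B_{\rm out}R-[F,0]\|_2\le2\varepsilon r \tag{4}
$$

*and $\sigma^2\operatorname{tr}(\Delta_i^{-1}T_{ij}\Gamma_jT_{ij}^T)\le\theta^2$ for every hidden ordered pair.*

*Proof.* While some hidden pair $ij$ violates the last inequality, reveal it. Each $\Gamma_j$ is a martingale in this process. Hence no $\Delta_{i'}$ increases in conditional expectation, and $\Delta_i$ loses the term $\sigma^2T_{ij}\Gamma_jT_{ij}^T$. By concavity of $\log\det$, the potential $\sum_i\log\det\Delta_i$ drops by at least $\theta^2$ in expectation at each step.

The potential is bounded in absolute value by $CN^{4/3}$, so the expected number of steps is at most $CN^{4/3}/\theta^2$. By Markov's inequality, some outcome has both its number of steps and its conditional mean square error at most three times their means. Finally, $3(\varepsilon^2r^2+1)\le4\varepsilon^2r^2$ for large $N$. ∎

From now on we condition on this outcome. Write $\Gamma_j=P_jP_j^T$ and $\Delta_i=Q_iQ_i^T$ with lower triangular factors, and let $P,Q$ be the corresponding block diagonal matrices. Define

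$$
V=P^{-1}R,\qquad Y=\kappa\zeta[0,Q^{-1}],\qquad t_{ij}=\sigma Q_i^{-1}T_{ij}P_j,
$$

with $t_{ij}=0$ unless $ij$ is hidden. The $t_{ij}$ are strictly lower triangular, and

$$
\mathbb EV_jV_j^T=I,\qquad Y_iY_i^T+\sum_jt_{ij}t_{ij}^T=I,\qquad\|t_{ij}\|_F\le\theta . \tag{5}
$$

For a hidden unordered pair $e=ij$, put $\xi_e=(A_{ij}-\beta)/\sigma$. Let $t_e$ be the $NJ\times NJ$ matrix whose only nonzero blocks are $t_{ij}$ and $t_{ji}$. Set

$$
X=\sum_e\xi_et_e,\qquad Z=XV+Y,\qquad \bar T=\mathbb ET(A).
$$

Since $T(A)=\bar T+QXP^{-1}$, we have

$$
(I-\bar T)R=[B_{\rm in},0]+QZ,\qquad V=V_*+GZ, \tag{6}
$$

where $V_*$ and the causal matrix $G=P^{-1}(I-\bar T)^{-1}Q$ are deterministic.

### C. Right Arrow 2

Every random matrix $f$ below can be written as $f=\mathbb E_ef+\xi_e\partial_ef$, where $\mathbb E_ef$ and $\partial_ef$ do not depend on $\xi_e$. Let $f^{(e)}$ denote $f$ with the pair $e$ flipped. Then $f^{(e)}-f=c_e\partial_ef$ with $|c_e|=1/\sigma$, and $\|f^{(e)}\|_2\le C\|f\|_2$.

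We use three standard facts [21, Chs. 8–10]. If $f$ depends only on the $\xi_e$, then $\|f-\mathbb Ef\|_2^2\le\sum_e\|\partial_ef\|_2^2$, which is the Poincaré inequality. If $f$ is a polynomial of degree at most $K+2$ in $(\xi,\zeta)$, then

$$
\sum_e\|\partial_ef\|_2^2\le C\|f\|_2^2,\qquad \|f\|_2\le C\,\mathbb E\|f\|_F . \tag{7}
$$

The first inequality in (7) follows from Parseval's identity. For the second, scalar hypercontractivity and Minkowski's inequality give $\mathbb E\|f\|_F^4\le C\|f\|_2^4$, and Hölder's inequality concludes.

Split $Z=\Xi+O$ into a fresh part and an echo:

$$
\Xi=Y+\sum_e\xi_et_e\mathbb E_eV,\qquad O_i=\sum_j\xi_{ij}^2\,t_{ij}\,\partial_{ij}V_j .
$$

**Proposition 4.** *We have $\mathbb E\Xi=0$ and $\|\mathbb E\Xi\Xi^T-I\|_*\le C\theta N$.*

*Proof.* The mean vanishes because $\mathbb EY=0$ and $\mathbb E_eV$ is independent of $\xi_e$. Expanding in $\xi_e$ and $\xi_f$ gives

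$$
\begin{aligned}
\mathbb E\Xi\Xi^T={}&YY^T+\sum_et_e\,\mathbb E[VV^T]\,t_e^T-\sum_et_e\,\mathbb E[\partial_eV(\partial_eV)^T]\,t_e^T\\
&+\sum_{e\ne f}\mathbb E\big[(t_e\partial_f\mathbb E_eV)(t_f\partial_e\mathbb E_fV)^T\big].
\end{aligned}
$$

By (5), the first two terms together have identity diagonal blocks. Their off-diagonal blocks are $t_{ij}\mathbb E[V_jV_i^T]t_{ji}^T$, with total squared Frobenius norm at most $\theta^2JN$. The subtracted sum is positive semidefinite, and its trace is at most $C\theta^2N$ by (7).

By Cauchy–Schwarz, block $(i,i')$ of the last sum has squared Frobenius norm at most $a_{ii'}a_{i'i}$, where

$$
a_{ii'}=\sum_{j,j'}\|t_{ij}\|_F^2\,\|\partial_{i'j'}V_j\|_2^2 .
$$

By (5) and (7), $\sum_ia_{i'i}\le C$ and $a_{ii'}\le\theta^2\sum_{j'}\|\partial_{i'j'}V\|_2^2$. Hence

$$
\sum_{i,i'}a_{ii'}a_{i'i}\le C\theta^2\sum_{i',j'}\|\partial_{i'j'}V\|_2^2\le C\theta^2N .
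$$

The inequality $\|\cdot\|_*\le\sqrt{NJ}\,\|\cdot\|_F$ completes the proof. ∎

Call a random matrix $\Omega$ *$\eta$-white* if $\|\mathbb E\Omega\|_{(\eta N)}\le\eta$ and its covariance $\mathbb E(\Omega-\mathbb E\Omega)(\Omega-\mathbb E\Omega)^T$ has at most $\eta N$ eigenvalues below $1/4$. Removing those eigenvectors and applying (2) shows that, for every deterministic $\Lambda$,

$$
\|\Lambda\|_{(q+\eta N)}\le\frac{2\,\|\Lambda(\Omega-\mathbb E\Omega)\|_2}{\sqrt q}. \tag{8}
$$

We next show that the echo is essentially a deterministic operation inside each node. The obstacle is that $G$ may be enormous. We control it one time step at a time, using the noise already known to be present.

**Proposition 5.** *For every $\eta>0$ and all large $N$, there is a deterministic, moderate, block diagonal and strictly causal matrix $\Psi$ such that $Z-\Psi V$ is $\eta$-white.*

*Proof.* We first rescale, for this proof only. Put $\omega_j^2=1+\sum_i\|t_{ij}\|_F^2$, so that $\sum_j\omega_j^2\le CN$. Multiply block row $j$ of $V$, $V_*$ and $G$ by $\omega_j$, and divide $t_{ij}$ by $\omega_j$. The matrices $Z,\Xi,O$ and the equation $V=V_*+G(XV+Y)$ are unchanged, and now

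$$
\sum_j\|t_{ij}\|_F^2\le J,\qquad\sum_i\|t_{ij}\|_F^2\le1,\qquad\|t_{ij}\|_F\le\theta,\qquad\|V\|_2^2\le CN. \tag{9}
$$

We use the following bound from [22, Cor. 3.12 and Rem. 3.13], in which $C_0$ is absolute. Suppose an $N\times N$ matrix has independent centered entries bounded by $u$, whose variances sum to at most $v^2$ in every row and column. Then its norm exceeds $C_0v+y$ with probability at most $2N\exp(-y^2/(C_0u^2))$.

Splitting by row time, column time and the sign of $i-j$ writes $X$ as a sum of at most $2J^2$ such matrices, with $u=C/\log N$ and $v^2=J$. Thus every fixed moment of $\|X\|$ is bounded uniformly in $N$.

We prove the following statements by induction on $k=0,\dots,K$. In each, $\eta>0$ is arbitrary, $N$ is large in terms of $\eta$, and $\Psi$ is deterministic, block diagonal and strictly causal.

- **(a$_k$)** Some $\Psi$ with $\|\Psi\|\le C_\eta$ satisfies $\sum_i\mathbb E\|(O_i-\Psi_iV_i)^{\le k}\|_F\le\eta N$.
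- **(b$_k$)** Some $\Psi$ with $\|\Psi\|\le C_\eta$ makes $(Z-\Psi V)^{\le k}$ $\eta$-white.
- **(c$_k$)** $\|G^k\|_{(\eta N)}\le C_\eta$.

Statement (b$_K$) proves the proposition, because undoing the rescaling multiplies $\|\Psi\|$ by at most $C\sqrt N$.

*Step 1: (c$_l$) for all $l<k$ implies (a$_k$).* For $k=0$ the echo vanishes, so let $k\ge1$. Set to zero the rows of $V,V_*,G$ with time at least $k$, and the rows of the $t_{ij}$ with time above $k$. By causality the state equation still holds, and $O$ becomes $O^{\le k}$, padded with zeros. The bounds above persist.

Fix $\delta>0$. We choose constants $\delta_l$ and $M_l$ in the order $l=k-1,\dots,0$. Given the choices for later times, put

$$
m_l=\prod_{l<l'<k}(1+M_{l'}\|X\|),
$$

and choose $\delta_l>0$ with $\delta_l\,\mathbb Em_l^2\le\delta/J$. By (c$_l$), there are a constant $M_l$ and a deterministic orthogonal projection $\Pi_l$ within the time-$l$ coordinates such that

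$$
\operatorname{rank}\Pi_l\le\delta_lN,\qquad\|(I-\Pi_l)G^l\|\le M_l .
$$

Define

$$
\Pi=\sum_{l<k}\Pi_l,\qquad G'=(I-\Pi)G,\qquad S=(I-G'X)^{-1},\qquad\tilde G=SG' .
$$

Let $E_l$ retain only the time-$l$ rows of $G'X$. Strict causality gives $S=(I+E_{k-1})\cdots(I+E_0)$, and $E_{l'}\Pi_l=0$ for $l'\le l$. Therefore $\|S\Pi_l\|\le m_l$, and

$$
\|S\Pi\|_2^2\le\delta N. \tag{10}
$$

Moreover, $\|\tilde G\|$ and all the $\|\tilde G^{(e)}\|$ are at most $g=C_\delta(1+\|X\|)^K$, where we take $g\geq 1$.

Flipping $e$ in the state equation gives $\partial_eV=G(t_eV^{(e)}+X\partial_eV)$. Applying $I-\Pi$ and solving, we obtain the exact identity

$$
\partial_eV=\tilde Gt_eV^{(e)}+S\Pi\,\partial_eV .
$$

Put $\hat\Psi_i=\sum_j\xi_{ij}^2t_{ij}\tilde G_{jj}t_{ji}$. Substitution into $O_i$ yields

$$
O_i-\hat\Psi_iV_i=\sum_j\xi_{ij}^2t_{ij}\Big[\tilde G_{jj}t_{ji}\big(V_i^{(ij)}-V_i\big)+\tilde G_{ji}t_{ij}V_j^{(ij)}+(S\Pi)_j\,\partial_{ij}V\Big].
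$$

Take Frobenius norms and expectations, and sum over $i$. By Cauchy–Schwarz, (7), (9) and (10), the three terms contribute at most

$$
\begin{aligned}
C\theta\Big(\mathbb Eg^2\sum_{i,j}\|t_{ij}\|_F^2\Big)^{1/2}\Big(\sum_{i,j}\|\partial_{ij}V_i\|_2^2\Big)^{1/2}&\le C_\delta\theta N,\\
C\theta\,\|\tilde G\|_2\Big(\sum_{i,j}\|t_{ij}\|_F^2\|V_j\|_2^2\Big)^{1/2}&\le C_\delta\theta N,\\
C\Big(\sum_{i,j}\|t_{ij}\|_F^2\|(S\Pi)_j\|_2^2\Big)^{1/2}\Big(\sum_{i,j}\|\partial_{ij}V\|_2^2\Big)^{1/2}&\le C\sqrt\delta\,N .
\end{aligned}
$$

The constant in the last line does not depend on $\delta$.

It remains to replace $\hat\Psi_i$ by the deterministic matrix

$$
\Psi_i=\sum_jt_{ij}\,\mathbb E[\tilde G_{jj}]\,t_{ji}.
$$

This matrix is strictly lower triangular. Its norm is at most $C_\delta$, because $\sum_j\|t_{ij}\|\|t_{ji}\|\le\sqrt J$. Two applications of the resolvent identity give

$$
\partial_e\tilde G=\tilde Gt_e\tilde G+c_e\,\tilde Gt_e\tilde G^{(e)}t_e\tilde G ,
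$$

and consequently

$$
\sum_e\|\partial_e\tilde G_{jj}\|_F^2\le C\theta^2\sum_{a,b}\|\tilde G_{ja}\|_F^2\big(\|\tilde G_{bj}\|_F^2+g^4\|t_{ab}\|_F^2\big)\le C\theta^2g^6 .
$$

The Poincaré inequality gives $\|\tilde G_{jj}-\mathbb E\tilde G_{jj}\|_2\le C_\delta\theta$. By independence, we also have

$$
\Big\|\sum_j(\xi_{ij}^2-1)\,t_{ij}\,\mathbb E[\tilde G_{jj}]\,t_{ji}\Big\|_2\le C_\delta\theta .
$$

Hence $\|\hat\Psi_i-\Psi_i\|_2\le C_\delta\theta$. Combining these estimates with (9),

$$
\sum_i\mathbb E\|O_i-\Psi_iV_i\|_F\le(C\sqrt\delta+C_\delta\theta)N .
$$

Choosing $\delta$ small and then $N$ large proves (a$_k$). We now restore the rows that were set to zero.

*Step 2: (a$_k$) implies (b$_k$).* Restrict all rows to times at most $k$, and let $\Omega=Z-\Psi V$. For any $\rho>0$, (a$_k$) and (7) provide $\Psi$ with $\sum_i\|\Omega_i-\Xi_i\|_2\le\rho^2N$.

Delete the rows of the at most $\rho N$ nodes with $\|\Omega_i-\Xi_i\|_2>\rho$. On the remaining rows, since $\mathbb E\Xi=0$,

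$$
\|\mathbb E\Omega\|_F^2+\|\Omega-\mathbb E\Omega-\Xi\|_2^2=\|\Omega-\Xi\|_2^2\le\rho^2N .
$$

Suppose the covariance of these rows has $q$ eigenvalues below $1/4$, and let $\Pi'$ project onto their eigenvectors. Proposition 4 gives

$$
q-C\theta N\le\|\Pi'\Xi\|_2^2\le q/2+2\rho^2N ,
$$

so $q\le5\rho^2N$ for large $N$. By interlacing, restoring the deleted rows adds at most $J\rho N$ such eigenvalues. By (2), the full mean satisfies $\|\mathbb E\Omega\|_{((J+1)\rho N)}\le\sqrt\rho$. A small enough $\rho$ proves (b$_k$).

*Step 3: (b$_k$) and (c$_l$) for all $l<k$ imply (c$_k$).* Let $L$ be the restriction of $I-\Psi G$ to times at most $k$. Since $\Psi$ is strictly causal, $L$ is invertible and involves only the $G^l$ with $l<k$. Thus $\|L\|_{(\eta N)}\le C_\eta$ by (2).

By (6), the $\eta$-white matrix $\Omega=(Z-\Psi V)^{\le k}$ differs from $LZ^{\le k}$ by a deterministic matrix. Dropping the zero columns of $G^k$, we get

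$$
V^k-\mathbb EV^k=G^kL^{-1}(\Omega-\mathbb E\Omega).
$$

Now (8) and (9) give $\|G^kL^{-1}\|_{(2\eta N)}\le C/\sqrt\eta$. Multiplying by $L$ gives $\|G^k\|_{(3\eta N)}\le C_\eta$. Since $\eta$ is arbitrary, (c$_k$) follows. ∎

### D. Right Arrow 3

Put $q=r/400$ and $\eta=1/(1200n)$, so that $3\eta N=q$. Take $\Omega=Z-\Psi V$ from Proposition 5, in the normalization (5). Let $t=\sum_et_e$, so that $\|t\|_F^2\le JN$.

Let $T_\circ$ be $Q\Psi P^{-1}$ plus the diagonal and revealed blocks of $T(A)$. Then (6) becomes

$$
\big(I-T_\circ-\sqrt s\,QtP^{-1}\big)R=[B_{\rm in},0]+Q\Omega . \tag{11}
$$

The matrix subtracted from $I$ is strictly causal and moderate. Hence

$$
\Lambda=B_{\rm out}\big(I-T_\circ-\sqrt s\,QtP^{-1}\big)^{-1}Q
$$

is moderate, and $B_{\rm out}(R-\mathbb ER)=\Lambda(\Omega-\mathbb E\Omega)$. By (4) and (8),

$$
\|\Lambda\|_{(q+\eta N)}\le4\varepsilon r/\sqrt q=80\,\varepsilon\sqrt r . \tag{12}
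$$

The *label* of the filter lists the revealed pairs and the entries of $T_\circ,P,Q$, rounded to multiples of $\exp(-C_1N^{1/3})$. Here $C_1$ is large compared with the constants in the moderate bounds. There are at most $CN^{4/3}\log^2N$ nonzero entries, so the number of labels is

$$
\exp\big(O(N^{5/3}\log^2N)\big)=2^{o(r^2)}. \tag{13}
$$

Choose one filter and one label for each reachable $F$.

**Proposition 6.** *For large $N$, if $F$ and $F'$ have the same label, then $F-F'$ is within Frobenius distance $r/4$ of a matrix of rank at most $r/100$.*

*Proof.* Use primes for the second filter. Take expectations in its version of (11) and in that of the first filter, and subtract. This gives

$$
B_{\rm out}(\mathbb ER-\mathbb ER')=\Lambda\big[\sqrt s\,(t-t')\,\mathbb EV'+\mathbb E\Omega-\mathbb E\Omega'\big]+\mathcal E .
$$

Each term of $\mathcal E$ is a product of moderate matrices with one of $T_\circ-T_\circ'$, $P-P'$ and $Q-Q'$. The choice of $C_1$ therefore makes $\|\mathcal E\|=o(1)$.

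We have $\|t-t'\|_F\le2\sqrt{JN}$ and $\|\mathbb EV'\|_F\le\sqrt{JN}$. By (2),

$$
\|(t-t')\,\mathbb EV'\|_{(2q)}\le2JN/q\le1600\,nK .
$$

Also $\|\mathbb E\Omega-\mathbb E\Omega'\|_{(2\eta N)}\le1$. Since $3q+3\eta N=r/100$, combining these bounds with (12) gives

$$
\|B_{\rm out}(\mathbb ER-\mathbb ER')\|_{(r/100)}\le80\,\varepsilon\sqrt r\,(1600\,nK\sqrt s+1)+o(1)\le0.13\sqrt r .
$$

The first $r$ columns of this matrix are thus within Frobenius distance $0.13r$ of a matrix of rank at most $r/100$. By (4), they are within $4\varepsilon r$ of $F-F'$. ∎

We now count the matrices $F$ that share a label with a given $F'$. Put $d=\lfloor r/100\rfloor$. The truncated singular value decomposition of $F-F'$ has the form $M_1M_2^T$, where $M_1,M_2$ are $r\times d$, $\|M_1\|_F\le2r$ and $\|M_2\|\le1$.

By the volume bound, each of these two norm balls has a net of relative radius $1/16$ with at most $33^{rd}$ points. Passing to the nets changes the product by at most $r/4$ in Frobenius norm. So $F$ lies within $r/2$ of one of at most $33^{2rd}\le2^{0.101r^2}$ real matrices.

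A sign matrix within $r/2$ of a real matrix differs from its sign pattern in at most $r^2/4$ entries. By the binary entropy bound, there are at most $2^{0.812r^2}$ such sign matrices. Each label therefore serves at most $2^{0.92r^2}$ targets. By (13), at most $2^{0.95r^2}$ targets are reachable when $N$ is large, and we have proved the following theorem.

**Theorem 1.** *Fix integers $K,n\ge1$ and $\beta\in(0,1)$. For all sufficiently large $N=nr$, every graphon $\mathcal W\le\beta$, and every $N\times r$ matrix $U$ with orthonormal columns,*

$$
\operatorname{err}_K(UFU^T)\ \ge\ \frac{10^{-6}}{1+nK\sqrt{\beta/(1-\beta)}}
$$

*for all but a fraction $2^{-r^2/20}$ of the matrices $F\in\{\pm1\}^{r\times r}$.* ∎

## V. Graphon Filter Design

We now attain this rate when $\mathcal W\ge\alpha$ and $U$ is the step basis. The idea is to give each cell $M$ relays, so that every entry of $F$ is averaged over $M^2$ node pairs. The links leading to the relays would add a larger error, which we remove with an echo.

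Fix $\alpha$ and $n$. In this section $o(\cdot)$ refers to $K\to\infty$. Put

$$
m=\lfloor K/4.2\rfloor,\qquad M=nm,\qquad h=\lceil m^{3/4}\rceil,\qquad\tau=\lceil5\alpha^{-2}\log m\rceil,
$$

and let $N>\max\{\tau,2M(h+1)\}$. With indices modulo $N$, cell $c$ has the *leader* $cn$, the *relays* $\mathcal R_c=\{cn+1,\dots,cn+M\}$, and the *hubs* $\mathcal H_c=\{cn+2M\ell:1\le\ell\le h\}$.

Each node is a relay for $m$ cells and a hub for at most $h$ cells. Moreover,

$$
\mathcal H_c\cap\mathcal R_c=\emptyset,\qquad|\mathcal H_c\cap\mathcal R_{c'}|\le1 . \tag{14}
$$

For $a\in\mathcal R_c$, let $u_{ca}=h^{-1}\sum_{w\in\mathcal H_c}\hat A_{aw}$. We use three operations, run for all cells in parallel. Transfers are made with Proposition 1, and we describe the outcome when they succeed.

- **Spread.** The leader transfers a value $z$ to its hubs, which broadcast it. Relay $a$ then holds $u_{ca}z$.
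- **Collect.** Each relay $a$ broadcasts a value $z_a$. Each hub $w$ transfers $M^{-1}\sum_a\hat A_{wa}z_a$ to the leader, which averages and holds $M^{-1}\sum_au_{ca}z_a$.
- **Calibrate.** Spreading $z$ and collecting the result gives the leader $zM^{-1}\sum_au_{ca}^2$. The leader replaces $z$ by $\gamma_cz$, where
$$
\gamma_c=1-\frac1{2M}\sum_{a\in\mathcal R_c}\big(u_{ca}^2-\mathbb Eu_{ca}^2\big).
$$

Calibration is a linear combination of two held values, with coefficients determined by the graphon.

> **Algorithm 1: Calibrated Graphon Filter** $(\mathcal W,\ K,\ F)$
>
> 1. Transfer each $x_j$ to the leader of its cell, which adds the values.
> 2. Calibrate and spread each sum. Each relay $a\in\mathcal R_c$ broadcasts the resulting value $y_{ca}$.
> 3. Each relay $b\in\mathcal R_{c'}$ forms $M^{-1}\sum_cF_{c'c}\sum_{a\in\mathcal R_c}\hat A_{ba}y_{ca}$.
> 4. Collect these values for each cell $c'$, and calibrate.
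> 5. Transfer the result, divided by $n$, to every node of cell $c'$ as its output.

The relays broadcast on four occasions, each taking $m$ rounds. Everything else takes $O((n+h)\tau)=o(m)$ rounds. The order is therefore at most $K$ when $K$ is large. If the entries of $F$ lie in $[-1,1]$, the coefficients are bounded independently of $N$.

### A. Filter Response

Let $j$ lie in cell $c$ and $i$ in cell $c'$. Then $D_{ij}=F_{c'c}/n$ and $H_{ij}=D_{ij}g_{ij}$, where the random gain $g_{ij}$ is bounded by a constant depending on $\alpha$.

This gain involves $O(h)$ transfers, each failing with probability at most $m^{-5}$. Up to $o(1/M)$ in $L^2$, it therefore equals

$$
\gamma_c\gamma_{c'}\,\frac1{M^2}\sum_{a\in\mathcal R_c,\ b\in\mathcal R_{c'}}u_{c'b}\hat A_{ba}u_{ca}
=\gamma_c(1+\nu_c)\,\gamma_{c'}(1+\nu_{c'})+\gamma_c\gamma_{c'}\varphi , \tag{15}
$$

where

$$
\nu_c=\frac1M\sum_a(u_{ca}-1),\qquad\varphi=\frac1{M^2}\sum_{a,b}u_{c'b}(\hat A_{ba}-1)u_{ca}.
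$$

For fixed $c$, the $u_{ca}$ are independent. Define

$$
\lambda_c=\frac1M\sum_a\big((u_{ca}-1)^2-\mathbb E(u_{ca}-1)^2\big).
$$

Moment bounds for independent centered sums give, in every fixed $L^q$,

$$
u_{ca}-1=O(h^{-1/2}),\qquad\nu_c=O\big((Mh)^{-1/2}\big),\qquad\lambda_c=O\big(h^{-1}M^{-1/2}\big).
$$

Since $\gamma_c=1-\nu_c-\lambda_c/2$, we obtain

$$
\gamma_c(1+\nu_c)=1-\nu_c^2-\tfrac12\lambda_c(1+\nu_c)=1+o(1/M)
$$

in every fixed $L^q$. The first term on the right of (15) is thus $1+o(1/M)$.

In $\varphi$, the pair $ab$ can occur among the pairs defining the $u$'s only if $b\in\mathcal H_c$ or $a\in\mathcal H_{c'}$. By (14), there are at most $2M$ such terms. Replacing the $u$'s by $1$ changes each of them by $o(1)$ in $L^q$, and leaves a centered sum of size $O(\sqrt M)$. These terms contribute $o(1/M)$ to (15).

For the other terms, condition on the edge variables defining the $u$'s. The variables $\hat A_{ba}-1$ are then centered, have variance at most $v=(1-\alpha)/\alpha$, and are independent for distinct unordered pairs. Each unordered pair occurs at most twice. Their contribution to (15) has mean square at most

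$$
\frac{2v}{M^4}\sum_{a,b}\mathbb E(\gamma_c\gamma_{c'}u_{c'b}u_{ca})^2=\frac{2v+o(1)}{M^2}.
$$

Hence $\|g_{ij}-1\|_2\le(\sqrt{2v}+o(1))/M$, uniformly in $i$ and $j$. Squaring, summing with weights $D_{ij}^2$, and using $4.2\sqrt2<6$ proves the following theorem.

**Theorem 2.** *Let $\mathcal W\ge\alpha$, and let $U$ be the step basis with cells of size $n$. If $K\ge K_0(\alpha,n)$ and $N\ge N_0(\alpha,n,K)$, then for every nonzero $F$ with entries in $[-1,1]$, Algorithm 1 achieves*

$$
\operatorname{err}_K(UFU^T)\ \le\ \frac{6}{nK}\sqrt{\frac{1-\alpha}{\alpha}} .\qquad∎
$$

**Remark 1.** Taking $n=1$ gives error $O(1/K)$ for every bounded-entry $N\times N$ target, in whatever basis it is specified. The exponent of $K$ in Theorem 1 is therefore optimal for every basis and every graphon with $\alpha\le\mathcal W\le\beta$.

## VI. Examples

### A. Erdős–Rényi Graphs

Setting $\alpha=\beta=p$ and taking $K$ large enough that $nK\sqrt{p/(1-p)}\ge1$ gives the precise form of (1).

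**Corollary 1.** *Let $\mathcal W\equiv p\in(0,1)$ and let $U$ be the step basis. For $K\ge K_0(p,n)$ and $N\ge N_0(p,n,K)$,*

$$
5\cdot10^{-7}\sqrt{\frac{1-p}p}\,\frac r{NK}\ \le\ \sup_F\operatorname{err}_K(UFU^T)\ \le\ 6\sqrt{\frac{1-p}p}\,\frac r{NK},
$$

*where the supremum is over nonzero matrices with entries in $[-1,1]$.*

### B. Low Bandwidth and Consensus Filtering

When the cells are large, three rounds suffice. Let $\mathcal W\ge\alpha$, write $c(i)$ for the cell of node $i$, and put

$$
x^1_a=\sum_{j\in c(a)}\hat A_{aj}x_j,\qquad
x^2_b=\frac1n\sum_aF_{c(b)c(a)}\hat A_{ba}x^1_a,\qquad
x^3_i=\frac1{n^2}\sum_{b\in c(i)}\hat A_{ib}x^2_b .
$$

Then $H_{ij}$ is $D_{ij}$ times the average of $\hat A_{ib}\hat A_{ba}\hat A_{aj}$ over $a\in c(j)$ and $b\in c(i)$. These $n^2$ terms are bounded by $\alpha^{-3}$. All but $O(n)$ of them have $a\ne b$ and $a,b\notin\{i,j\}$. Such a term has mean one, and is independent of all but $O(n)$ other such terms. Hence $\operatorname{err}_3(D)\le C_\alpha\sqrt{r/N}$.

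If $N/r$ does not tend to infinity, it is constant along a subsequence, and Theorem 1 applies. This gives the exact range of bandwidths in which the graphon can replace the graph.

**Corollary 2.** *Let $\alpha\le\mathcal W\le\beta$, and let $N\to\infty$ with the step basis. The worst-case error $\sup_F\operatorname{err}_K(UFU^T)$ tends to zero for some fixed order $K$ if and only if $r=o(N)$. In that case $K=3$ suffices.*

Consensus is the case $r=1$. It is reached with error $O(N^{-1/2})$ on every graphon bounded away from zero. This includes $e^{-10|x-y|}$, on which the polynomial consensus filter of [1] performed worst.

## VII. Conclusion

We determined the cost of designing a linear graph filter from a graphon instead of the graph. First, we showed that every graph-agnostic filter is driven by nearly white noise once a few edges are revealed, and deduced an error floor. Second, we attained the floor with a calibrated relay filter, up to an absolute constant on Erdős–Rényi graphs. Finally, we showed that the floor vanishes at sublinear bandwidth, and that neighbour lists already allow much faster decay.

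The lower bound is for fixed order as $N\to\infty$, and for graphons bounded away from one. It does not cover nonlinear processing, or shifts such as the Laplacian whose coefficients depend on the degrees. These cases, and the sharp constant for a nonconstant graphon, remain open.
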